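\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\range}{range}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title[Lower bounds for convexifications on trees]{Exponential lower bounds for sum-of-squares and rational convexifications of quadratics with indicators on trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask whether $2\times2$-convexifications for convex quadratic optimization with indicators and nonnegative variables can be strengthened to compact exact formulations when the graph of the quadratic is a tree. Such problems are solvable in polynomial time. Nevertheless, for an explicit, arbitrarily well-conditioned sum of terms $(y_u+y_v)^2$ and $y_v^2$ on a tree, we prove that exact SDP formulations of two kinds have size at least $2^{(n-5)/2}/n$. The first kind may depend on the quadratic, and its constraints are valid by sum-of-squares identities. The second may have arbitrary valid constraints on piecewise rational proxy variables, and must stay exact when the variables are rescaled. For both kinds and every tree other than a star, the optimal worst-case size is polynomially equivalent to the number of subtrees. With upper bounds on the variables, piecewise rational formulations need exponential size even to be exact for all M-matrices on a fixed tree.
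\end{abstract}

\maketitle

\section{Introduction}

Given $a,b\in\R^n$ and a positive definite matrix $Q$, consider the problem
\[
\text{(QI)}\qquad \min\{a'x+b'y+y'Qy:\ (x,y)\in\I_n\},
\]
where
\[
\I_n=\{(x,y)\in\{0,1\}^n\times\R^n_+:\ y_i(1-x_i)=0,\ i\in[n]\}.
\]
For $n=2$, the convex hull of the epigraph is given by Atamt\"urk, G\'omez and Han \cite{AGH} for a negative cross product, and by Han, G\'omez and Atamt\"urk \cite{HGA} for a positive one; see also \cite{AB,DK}. The paper \cite{HGA} combines these hulls into a compact SDP relaxation, \textsf{OptPairs}, which dominates Shor's relaxation and the optimal perspective and rank-one relaxations considered there. One can go further with larger blocks \cite{FGH}, products of constraints, or higher moments \cite{Las}. This paper studies how much such additions can achieve.

The \emph{graph} of $Q$ has an edge $uv$ whenever $u\ne v$ and $Q_{uv}\neq0$. The case where it is a tree is a natural test. Eliminating leaves writes $y'Qy$ as a sum of convex bivariate quadratics with no remainder. Moreover, changing the signs of some variables makes all off-diagonal entries nonpositive. Then (QI) is a submodular minimization problem and is solvable in polynomial time \cite{HGP}. Quadratic-time algorithms on trees are known for variables unrestricted in sign \cite{BFGK} and for mixed-binary box-constrained problems \cite{DPK}. Thus computational hardness does not stand in the way of a compact exact formulation.

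Work on convex hulls beyond fixed dimension or rank has largely concerned variables unrestricted in sign. Wei et al.\ \cite{WAGK} describe the hull by one matrix inequality and a polytope. Liu et al.\ \cite{LFGK} give a compact hull for paths, and Choi et al.\ \cite{CFGHL} construct hulls for trees from decision diagrams. Polymatroid inequalities for Stieltjes matrices are studied in \cite{LAGK}. On the negative side, specific SDP relaxations are inexact for submodular box-constrained quadratic programs with indefinite objectives \cite{BNW,ZW}, and Lee, Raghavendra and Steurer \cite{LRS} bound the size of arbitrary SDP formulations of several NP-hard problems. We know of no earlier superpolynomial size bound for (QI) on trees.

\subsection*{Contributions}
Our bounds apply to two classes of SDP formulations, defined in \S\ref{sec:form}. In a \emph{sum-of-squares} (SOS) formulation, each constraint, evaluated at a feasible point with $x$ fixed, is a sum of polynomial squares multiplied by products of the $y_i$. In a \emph{piecewise rational} formulation, the additional variables are proxies for piecewise rational functions of $y$, and any valid constraints are allowed. In both classes the dependence on $x$ and the degrees are unrestricted. The relaxations compared in \cite{HGA}, their $k\times k$ versions, and the RLT and Lasserre hierarchies belong to both classes.

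\subsubsection*{1. Positive cross products: an exponential bound for one matrix}
We exhibit a tree on $n=2m+5$ nodes such that, for any $\delta>0$ and
\begin{equation}\label{eq:plus}
y'Qy=\sum_{uv\in E}(y_u+y_v)^2+\delta\sum_{v}y_v^2,
\end{equation}
every SOS formulation that is exact for all $a,b$ has size at least $2^m/n$. This holds even if the formulation is designed for this $Q$. The same bound holds for piecewise rational formulations that are exact for all positive diagonal rescalings of $Q$.

\subsubsection*{2. General trees: matching bounds up to a polynomial}
Let $G$ be a tree with $s$ subtrees that is not a star. Consider either SOS formulations designed for the worst matrix with graph $G$, or piecewise rational formulations exact for all matrices with graph $G$. In both cases the optimal size lies between $s^{1/6}/n^2$ and $3ns$. Hence enumerating subtrees is optimal, up to a polynomial, within these classes.

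\subsubsection*{3. Negative cross products with bounded variables}
Under the constraints $0\le y\le x$, used in the experiments of \cite{HGA}, positive cross products are not needed. There is a tree on $3m+3$ nodes for which every piecewise rational formulation that is exact for all M-matrices with this graph has size at least $2^m/(2m+3)$.

\smallskip
These results concern exactness only. They do not bound the magnitude of the gap, and they do not cover SDP formulations outside the two classes.

\subsection*{Outline}
In \S\ref{sec:form} we show that a small exact formulation yields a low-dimensional family of multipliers for a constraint $y_j\ge0$. In \S\ref{sec:ineq} we construct valid inequalities that need such a multiplier at one support but force it to be almost zero at many others. A dimension count in \S\ref{sec:lower} gives the lower bound. The three contributions are derived in \S\ref{sec:cons}, and \S\ref{sec:concl} lists what remains open.

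\subsection*{Notation}
The entrywise product is denoted by $\circ$. We write $u^\alpha=\prod_iu_i^{\alpha_i}$, and for $I\subseteq[n]$ we write $u^I=\prod_{i\in I}u_i$ and let $\mathbf 1_I$ be the incidence vector. We set $y_0=1$ for every vector $y$. A subtree is a nonempty connected set of nodes. Finally, $\V(Q)$ is the set of functions $f(x,y)=c+a'x+b'y+y'Qy$ that are nonnegative on $\I_n$.

\section{Formulations and multipliers}\label{sec:form}

\subsection{Two classes of formulations}
A \emph{formulation of size $r$} consists of two objects. The first is a set $\mathcal R$ of points $\xi=(x,y,Y,w)$ defined by linear equations and a linear matrix inequality $L(\xi)\succeq0$ of order $r$. The second is a \emph{lifting} $w(x,y)$ such that
\[
(x,y,yy',w(x,y))\in\mathcal R\qquad\text{for all }(x,y)\in\I_n.
\]
Linear and conic quadratic inequalities are diagonal blocks of $L$. We assume $L_{11}\equiv1$, which adds at most one to the size.

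The formulation is \emph{exact for $Q$} if, for all $a$ and $b$, the infimum of $a'x+b'y+\ip QY$ over $\mathcal R$ is the optimal value of (QI). In particular, an extended formulation of the closed convex hull of $\{(x,y,t):(x,y)\in\I_n,\ t\ge y'Qy\}$ is exact for $Q$ after setting $t=\ip QY$.

For $x\in\{0,1\}^n$ and $u\in\R^n_+$, let
\[
A_x(u)=L(x,y,yy',w(x,y))\succeq0,\qquad\text{where }y=x\circ u .
\]

\begin{definition}
A formulation is \emph{SOS} if, for each $x$, there are polynomial matrices $H_{x,I}$ with
\[
A_x(u)=\sum_{I\subseteq[n]}u^I\,H_{x,I}(u)H_{x,I}(u)'.
\]
A function is \emph{piecewise rational} if there are finitely many polynomials such that it is rational on each part of its domain where their signs are constant. A formulation is piecewise rational if $w(x,\cdot)$ is piecewise rational for each $x$.
\end{definition}

\begin{example}
In \textsf{OptPairs}, the matrix $W$ for a pair $i<k$ is lifted to $x_ix_k(y_i,y_k,1)'(y_i,y_k,1)$. For fixed $x$, every matrix block then has the form $hh'$ with $h$ affine in $y$. Every linear inequality has as its slack a nonnegative constant or some $y_i$. So \textsf{OptPairs} belongs to both classes. The same reasoning applies to moment and localizing matrices, and to disjunctive formulations over supports. It also applies to the matrix inequality of \cite{WAGK}, combined with any constraints on variables that depend only on $x$.
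\end{example}

We start from the standard factorization of valid inequalities \cite{GPT}.

\begin{lemma}\label{lem:fact}
If a formulation is exact for $Q$, then for every $f\in\V(Q)$ there is $B\succeq0$ with $f(x,x\circ u)=\ip B{A_x(u)}$ for all $x$ and $u$.
\end{lemma}

\begin{proof}
By exactness, $\ell(\xi)=c+a'x+b'y+\ip QY$ is nonnegative on $\mathcal R$. Let $\bar\xi$ be in the relative interior of $\mathcal R$, and let the columns of $V$ be an orthonormal basis of $\range L(\bar\xi)$. This space contains $\range L(\xi)$ for all $\xi$ in the affine hull of $\mathcal R$. Within that hull, $\mathcal R$ is therefore defined by the strictly feasible inequality $V'L(\xi)V\succeq0$. Conic duality gives $\ell=\ip{VB_0V'}{L}+\beta$ on $\mathcal R$, with $B_0\succeq0$ and $\beta\ge0$. The entry $L_{11}\equiv1$ absorbs $\beta$.
\end{proof}

\subsection{Multipliers of a sign constraint}
The next definition records how the validity of an inequality depends on one constraint $y_j\geq0$.

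\begin{definition}
A \emph{multiplier system of order $r$} for $(Q,j)$ is a family of $r\times r$ matrices $M_i(x)\succeq0$, for $i\in\{0,\dots,n\}\setminus\{j\}$ and $x\in\{0,1\}^n$, with the following property. For every $f\in\V(Q)$ there is $B\succeq0$ such that
\begin{equation}\label{eq:mult}
f(x,y)\ \ge\ y_j\sum_{i\ne j}\ip B{M_i(x)}\,y_i
\end{equation}
whenever $x\in\{0,1\}^n$, $y=x\circ y$, and $y_i\ge0$ for all $i\neq j$.
\end{definition}

Note that $y_j$ may be negative in \eqref{eq:mult}, and that the sum includes $i=0$. To obtain such systems we use the usual Newton polytope argument \cite{Rez}.

\begin{lemma}\label{lem:newton}
Suppose that a polynomial $p$ of degree at most two satisfies
\[
p(u)=\sum_{I\subseteq[n]}u^I\sum_l h_{I,l}(u)^2\qquad(u>0)
\]
for finitely many Laurent polynomials $h_{I,l}$. Then every $h_{I,l}$ is a polynomial. It is constant if $|I|\in\{1,2\}$ and zero if $|I|\ge3$.
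\end{lemma}

\begin{proof}
Let $u^\gamma$ occur in $h_{I,l}$, and put $\alpha=\mathbf 1_I+2\gamma$. It suffices to show that $\alpha$ lies in the simplex $\Delta=\{\beta\ge0:\sum_i\beta_i\le2\}$. If not, choose $\theta$ with $\theta'\alpha>\max_{\beta\in\Delta}\theta'\beta$ that gives distinct weights to the exponents of $h_{I,l}$. Along $u_i=t^{\theta_i}$, $t\to\infty$, the ratio of $u^Ih_{I,l}^2$ to every monomial of $p$ tends to infinity. This is impossible, since all terms in the sum are nonnegative.
\end{proof}

\begin{proposition}\label{prop:sos}
If an SOS formulation of size $r$ is exact for $Q$, then $(Q,j)$ has a multiplier system of order $r$ for every $j$.
\end{proposition}

\begin{proof}
Lemma~\ref{lem:fact} gives $f(x,x\circ u)=\sum_Iu^I\|B^{1/2}H_{x,I}(u)\|_F^2$. Let $I_0=\{j\}$ and $I_i=\{i,j\}$ for $i\in[n]\setminus\{j\}$. By Lemma~\ref{lem:newton}, the terms with $j\in I$ add up to $u_j\sum_{i\neq j}\ip B{M_i(x)}u_i$, where $u_0=1$ and
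\[
M_i(x)=H_{x,I_i}(0)H_{x,I_i}(0)'.
\]
The other terms are polynomials that are nonnegative whenever $u_i\ge0$ for all $i\ne j$. Evaluating this polynomial identity at $u=y$ gives \eqref{eq:mult}.
\end{proof}

\subsection{Piecewise rational formulations}
For the second class we pass to a limit under rescaling. The use of symmetries to extract sums of squares from an SDP representation is due to Scheiderer \cite{Sch} and, for diagonal scalings, to Bodirsky, Kummer and Thom \cite{BKT}. We need a version that preserves the size.

\begin{proposition}\label{prop:rat}
For $x\in\{0,1\}^n$, let $A_x$ be a piecewise rational map from $(0,1]^n$ to the positive semidefinite matrices of order $r$. Suppose that for every positive diagonal $D$ and every $f\in\V(DQD)$ there is $B\succeq0$ with $f(x,x\circ u)=\ip B{A_x(u)}$ for all $x$ and $u$. Then $(Q,j)$ has a multiplier system of order at most $r$ for every $j$.
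\end{proposition}

\begin{proof}
\emph{Step 1: leading terms.}
Fix $\omega\in\R^n_{>0}$ with rationally independent entries, and let $D_t=\diag(t^{\omega_1},\dots,t^{\omega_n})$. Distinct monomials have distinct $\omega$-weights. Hence, for each nonzero rational function $p$, there are $c\ne0$ and $\alpha\in\Z^n$ with
\[
p(D_tu)=(c+o(1))\,t^{\omega'\alpha}u^\alpha\qquad(t\downarrow0)
\]
for every fixed $u>0$. Put $\ord p=\omega'\alpha$ and $\ord0=\infty$. The eventual sign of $p(D_tu)$ does not depend on $u$. Thus, for each $x$, there is a single rational matrix $R_x$ such that $A_x(D_tu)=R_x(D_tu)$ for every $u>0$ and all sufficiently small $t$, depending on $u$.

For $\beta\in\R^r$, let $\nu(\beta)=\min_x\ord(\beta'R_x\beta)$. Positive semidefiniteness implies $\nu(\beta+\gamma)\ge\min\{\nu(\beta),\nu(\gamma)\}$. So the sets $\{\beta:\nu(\beta)\ge\theta\}$ form a finite chain of subspaces. Choose a basis $\beta_1,\dots,\beta_r$ that contains a basis of each of them. Order it so that $\nu(\beta_k)=\omega'\alpha_k$ with $\alpha_k\in\Z^n$ for $k\le q$, and $\nu(\beta_k)=\infty$ for $k>q$. For $k>q$ we have $A_x(D_tu)\beta_k=0$ when $t$ is small.

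\emph{Step 2: the limit.}
Define positive semidefinite matrices of order $q$ by
\[
A^t_x(u)_{kl}=t^{-\omega'(\alpha_k+\alpha_l)/2}\,\beta_k'A_x(D_tu)\beta_l .
\]
Their diagonal entries, and hence all their entries, are bounded as $t\downarrow0$. By Step 1 they converge to
\[
\hat A_x(u)_{kl}=(C_x)_{kl}\,u^{(\alpha_k+\alpha_l)/2},
\]
where $(C_x)_{kl}=0$ unless $\alpha_k\equiv\alpha_l\pmod 2$. Also $C_x=\hat A_x(\mathbf 1)\succeq0$.

We claim that the matrices $\hat A_x(u)$ have no common nonzero kernel vector. Let $\gamma$ be in all their kernels, and let $\gamma^{(\alpha)}$ agree with $\gamma$ on $\{k:\alpha_k=\alpha\}$ and vanish elsewhere. Distinct functions $u^{\alpha/2}$ are linearly independent, so $C_x\gamma^{(\alpha)}=0$ for all $x$. This gives $\nu(\sum_k\gamma_k^{(\alpha)}\beta_k)>\omega'\alpha$. By the choice of the basis, $\gamma^{(\alpha)}=0$, which proves the claim. Consequently, some finite sum of the matrices $\hat A_x(u)$ is positive definite.

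\emph{Step 3: the certificates.}
Let $f\in\V(Q)$. Apply the hypothesis to $f(x,D_t^{-1}y)$, and express the resulting matrix in the rescaled basis. We obtain $B_t\succeq0$ of order $q$ such that, for each $(x,u)$ and all small $t$,
\[
f(x,x\circ u)=\ip{B_t}{A^t_x(u)} .
\]
Summing over the finitely many points from Step 2 shows that $B_t$ stays bounded. For a limit point $B\succeq0$,
\[
f(x,x\circ u)=\sum_{k,l}(B\circ C_x)_{kl}\,u^{(\alpha_k+\alpha_l)/2}\qquad(u>0).
\]
The matrix $B\circ C_x$ is positive semidefinite. It is block diagonal, with one block for each class $\{k:\alpha_k\equiv\mathbf 1_I\pmod2\}$. Write this block as $\sum_l\eta^l(\eta^l)'$. We get a representation as in Lemma~\ref{lem:newton}, with
\[
h_{I,l}(u)=\sum_{k:\,\alpha_k\equiv\mathbf 1_I}\eta_k^l\,u^{(\alpha_k-\mathbf 1_I)/2}.
\]
For $I=I_i$, the lemma shows that $h_{I,l}$ equals its constant term $\sum_{k:\alpha_k=\mathbf 1_I}\eta^l_k$. Thus $\sum_lh_{I,l}^2=\ip B{M_i(x)}$, where $M_i(x)$ is obtained from $C_x$ by setting to zero the rows and columns with $\alpha_k\ne\mathbf 1_{I_i}$. These matrices are positive semidefinite and do not depend on $f$. Inequality \eqref{eq:mult} now follows as in Proposition~\ref{prop:sos}.
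\end{proof}

\section{Valid inequalities with separated scales}\label{sec:ineq}

Let $Q\succ0$ have a tree as its graph. Choose signs $\sigma\in\{\pm1\}^n$ such that $\sigma_u\sigma_vQ_{uv}<0$ on every edge.

\begin{definition}
A \emph{fork} consists of four disjoint sets of nodes:
\begin{itemize}
\item a path $\Pi$ with distinct ends $j$ and $g$, where $\sigma_j=\sigma_g=1$;
\item a subtree $K$ that contains a neighbor of $g$;
\item a set $P$ on which $\sigma=1$, and a set $N$ on which $\sigma=-1$.
\end{itemize}
Let $\F_P$ be the family of sets $S\subseteq P$ for which $K\cup S$ is connected, and define $\F_N$ in the same way. For $S\in\F_P$ and $T\in\F_N$, let $x^{S,T}$ be the incidence vector of $\Pi\cup K\cup S\cup T$.
\end{definition}

We construct an inequality that is tight at a point where $y_j\geq0$ has a positive multiplier. By \eqref{eq:mult}, this multiplier must come from products $y_jy_i$. Switching off a node of $T$ drives $y_j$ to a large value while the inequality remains nearly tight. This excludes the products with $i\notin T$ at the new support. Switching off a node of $S$ drives all $y_i$, $i\in T$, to large values, while the constraint $y_g\ge0$ shields $j$ from the change. This excludes the remaining products.

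\begin{proposition}\label{prop:ineq}
Let $S\in\F_P$, $T\in\F_N$, $U=\Pi\cup K\cup S\cup T$ and $\epsilon>0$. There exist $f\in\V(Q)$ and $\bar y\ge0$ with support $U\setminus\{j\}$ such that
\[
f(x^{S,T},\bar y)=0,\qquad \frac{\partial f}{\partial y_j}(x^{S,T},\bar y)=2,
\]
and the following holds. Suppose that either
\begin{itemize}
\item[(a)] $x=x^{S,T'}$ with $T'\in\F_N$ and $T\not\subseteq T'$, and $i\in(\{0\}\cup U)\setminus(T\cup\{j\})$; or
\item[(b)] $x=x^{S',T}$ with $S'\in\F_P$ and $S\not\subseteq S'$, and $i\in T$.
\end{itemize}
Then there is $y$ with $(x,y)\in\I_n$, $y_jy_i>0$, and
\begin{equation}\label{eq:small}
\bar y_i\,f(x,y)\le\epsilon\,y_jy_i .
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: the base point.}
List $T$ as $v_1,\dots,v_p$ and $S$ as $v_{p+1},\dots,v_{p+q}$, each in order of nonincreasing distance from $K$. Then the path from $v_k$ to $K$ has only nodes $v_l$ with $l>k$ in its interior. For a large number $\rho$, put $\tau_k=\rho^{4^k}$ and
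\[
\bar y_j=0,\quad \bar y_g=1,\quad \bar y_{v_k}=\tau_k,\quad
\bar y_v=\tau_{p+q+1}\ \text{ for }v\in(\Pi\cup K)\setminus\{j,g\}.
\]
Set $\bar y=0$ outside $U$. The constants in $O(\cdot)$ and $\Omega(\cdot)$ below do not depend on $\rho$.

For $y$ supported on $U$, let $d_v=\sigma_v(y_v-\bar y_v)$, $v\in U$. Then
\[
(y-\bar y)'Q(y-\bar y)+2y_j=\phi(d):=d'\tilde Qd+2d_j ,
\]
where $\tilde Q=(\sigma_u\sigma_vQ_{uv})_{u,v\in U}$ is positive definite with nonpositive off-diagonal entries. For $X\subseteq S\cup T$, let $F(X)$ be the minimum of $\phi$ subject to $y\ge0$ and $y_X=0$. Denote the unique minimizer by $d^X$, or by $y^X$ in the original coordinates. We have $F(\emptyset)=0$ and $d^\emptyset=0$.

\emph{Step 2: the inequality.}
Make the subsets of $S\cup T$ a Boolean lattice by declaring $X\preceq X'$ if $X\cap T\subseteq X'\cap T$ and $X\cap S\supseteq X'\cap S$. The feasible set for $d$ is a box. Its side for $v_k\in T$ is $\{\tau_k\}$ if $v_k\in X$ and $(-\infty,\tau_k]$ otherwise. Its side for $v_k\in S$ is $\{-\tau_k\}$ if $v_k\in X$ and $[-\tau_k,\infty)$ otherwise. The other sides do not depend on $X$.

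We use the lattice argument of Topkis \cite{Top}. If $d$ and $d'$ are feasible for $X$ and $X'$, then $d\wedge d'$ and $d\vee d'$ are feasible for $X\wedge X'$ and $X\vee X'$. Also
\[
\phi(d\wedge d')+\phi(d\vee d')\le\phi(d)+\phi(d').
\]
Hence $F$ is submodular. By uniqueness of the minimizers, $X\preceq X'$ implies $d^X\le d^{X'}$.

Let $X_k=\{v_1,\dots,v_k\}$ for $1\le k\le p$, and $X_k=\{v_{p+1},\dots,v_k\}$ for $k>p$. These sets form the maximal chain
\[
X_{p+q}\prec\dots\prec X_{p+1}\prec\emptyset\prec X_1\prec\dots\prec X_p .
\]
Put $\pi_k=F(X_k)-F(X_k\setminus\{v_k\})\ge0$ and $\pi(X)=\sum_{v_k\in X}\pi_k$. The function $\pi$ is modular and agrees with $F$ on the chain. A modular function that agrees with a submodular function on a maximal chain lies below it everywhere \cite{Edm}. Thus $\pi\le F$. Define
\[
f(x,y)=(y-\bar y)'Q(y-\bar y)+2y_j-\sum_k\pi_k(1-x_{v_k})+\Lambda\sum_{v\notin U}y_v ,
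\]
where $\Lambda\ge2\max_X\|Q(y^X-\bar y)\|_\infty$.

Given $x$, let $X=\{v\in S\cup T:x_v=0\}$. By the choice of $\Lambda$, the point $y^X$ satisfies the optimality conditions for minimizing $f(x,\cdot)$ over all $y\in\R^n_+$ with $y_X=0$. Therefore $f(x,y)\ge F(X)-\pi(X)\ge0$ on $\I_n$, and $f\in\V(Q)$. The value and the derivative at $(x^{S,T},\bar y)$ are as claimed.

\emph{Step 3: a nearly tight point.}
Let $x$ be as in (a) or (b). The corresponding set $X$ is a nonempty subset of $T$ in case (a), and of $S$ in case (b). Let $k$ be the largest index with $v_k\in X$, and write $d=d^{X_k}$ and $\hat y=y^{X_k}$. Since $X\subseteq X_k$, we have $(x,\hat y)\in\I_n$.

Setting the coordinates of $\bar y$ in $X_l$ to zero shows that $F(X_l)=O(\tau_l^2)$ for every $l$. Hence
\begin{equation}\label{eq:slack}
f(x,\hat y)=\pi(X_k\setminus X)\le F(X_k\setminus\{v_k\})=O(\tau_{k-1}^2)=O(\tau_k^{1/2}).
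\end{equation}
As $\tilde Q\succ0$ and $d_j\ge0$, we also have $\|d\|=O(\tau_k)$.

Call $v\in U$ \emph{large} if $\bar y_v\ge\tau_{k+1}$. For large $\rho$, every large node has $\hat y_v\ge\bar y_v/2>0$. The optimality conditions give
\begin{equation}\label{eq:kkt}
(\tilde Qd)_v=0\ \text{ if }v\ne j\text{ and }\hat y_v>0,\qquad
(\tilde Qd)_g\ge0,\qquad(\tilde Qd)_j\ge-1 .
\end{equation}

\emph{Case} (a). Here $\emptyset\preceq X_k$, so $d\ge0$. Every node after $v_k$ on the path from $v_k$ to $j$ is large or belongs to $\{g,j\}$. If $v$ is such a node and $u$ is its predecessor, then \eqref{eq:kkt} and $d\ge0$ imply
\[
\tilde Q_{vv}d_v\ge|\tilde Q_{uv}|\,d_u-1 .
\]
Starting from $d_{v_k}=\tau_k$, we find $\hat y_j=d_j=\Omega(\tau_k)$. Each index $i$ in (a) is $0$, $g$ or a large node, so $\hat y_i\ge\bar y_i/2$. By \eqref{eq:slack}, the point $y=\hat y$ satisfies
\[
\frac{\bar y_if(x,y)}{y_jy_i}=O(\tau_k^{-1/2}).
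\]

\emph{Case} (b). Here $X_k\preceq\emptyset$, so $d\le0$. It follows that $d_j=0$, that $-1\le d_g\le0$, and that $\hat y_v=\bar y_v+|d_v|>0$ for $v\in T$. Every node after $v_k$ on the path from $v_k$ to $i\in T$ is large or belongs to $T$. For such a node $v$ with predecessor $u$, \eqref{eq:kkt} gives $\tilde Q_{vv}|d_v|\ge|\tilde Q_{uv}||d_u|$. Hence $\hat y_i=\Omega(\tau_k)$.

Since the graph is a tree, the only edge between $\Pi$ and $U\setminus\Pi$ is the one joining $g$ to $K$. The equations \eqref{eq:kkt} at the interior nodes of $\Pi$ therefore determine $d$ on these nodes as a fixed linear function of $(d_j,d_g)$. So $d=O(1)$ on $\Pi$, and $(\tilde Qd)_j=O(1)$. For $y=\hat y+e_j$ we get $y_j=1$ and
\[
f(x,y)=f(x,\hat y)+2(\tilde Qd)_j+Q_{jj}+2=O(\tau_k^{1/2}).
\]
Finally, $\bar y_i\le\tau_p\le\tau_k^{1/4}$, so
\[
\frac{\bar y_if(x,y)}{y_jy_i}=O(\tau_k^{-1/4}).
\]

In both cases the ratio is $O(1/\rho)$. There are finitely many pairs $(x,i)$, so one sufficiently large $\rho$ gives \eqref{eq:small} for all of them.
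\end{proof}

\section{The lower bound}\label{sec:lower}

The inequalities above force each support $x^{S,T}$ to contribute a new direction to one of the multiplier matrices.

\begin{theorem}\label{thm:main}
Let $Q\succ0$ have a tree as its graph, and let $(\Pi,K,P,N)$ be a fork. Suppose that a formulation of size $r$ is
\begin{itemize}
\item[(i)] SOS and exact for $Q$, or
\item[(ii)] piecewise rational and exact for $DQD$ for every positive diagonal $D$.
\end{itemize}
Then
\[
r\ \ge\ \frac{\min\{|\F_P|,|\F_N|\}}{n}.
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:fact} and Propositions~\ref{prop:sos} and~\ref{prop:rat}, there is a multiplier system of order at most $r$ for $(Q,j)$. Order each of $\F_P$ and $\F_N$ linearly by nonincreasing cardinality, so that no set is contained in a later one. For a pair $(S,T)$ and an index $i\in\{0,\dots,n\}\setminus\{j\}$, let
\[
\mathcal L_i(S,T)=
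\begin{cases}
\{x^{S,T'}:\ T'\text{ later than }T\}&\text{if }i\notin N,\\
\{x^{S',T}:\ S'\text{ later than }S\}&\text{if }i\in N.
\end{cases}
\]
Call $(S,T)$ \emph{$i$-new} if
\[
\range M_i(x^{S,T})\not\subseteq\sum_{x\in\mathcal L_i(S,T)}\range M_i(x).
\]
Fix $i\notin N$ and $S$, and run through the sets $T$ from last to first. Each $i$-new pair increases the dimension of a subspace of $\R^r$, so at most $r$ of these pairs are $i$-new. For $i\in N$, the same holds with $S$ and $T$ interchanged. Thus at most $nr\max\{|\F_P|,|\F_N|\}$ pairs are $i$-new for some $i$. There are $|\F_P||\F_N|$ pairs, so it remains to prove that every pair is $i$-new for some $i$.

Suppose that $(S,T)$ is not. Then there is a constant $\kappa$ with
\begin{equation}\label{eq:dom}
M_i(x^{S,T})\preceq\kappa\sum_{x\in\mathcal L_i(S,T)}M_i(x)\qquad\text{for all }i\neq j.
\end{equation}
Given $\epsilon>0$, take $f$ and $\bar y$ from Proposition~\ref{prop:ineq}, and let $B$ satisfy \eqref{eq:mult}. Both sides of \eqref{eq:mult} vanish at $(x^{S,T},\bar y)$, and the inequality holds for $y_j$ of either sign. Their derivatives in $y_j$ therefore agree:
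\begin{equation}\label{eq:two}
2=\sum_{i\in(\{0\}\cup U)\setminus\{j\}}\bar y_i\ip B{M_i(x^{S,T})}.
\end{equation}
Let $i$ occur in this sum and let $x\in\mathcal L_i(S,T)$. Since $U\cap N=T$, either (a) or (b) of Proposition~\ref{prop:ineq} applies. At the point $y$ that it provides, all terms on the right of \eqref{eq:mult} are nonnegative. Hence
\[
\bar y_i\ip B{M_i(x)}\le\frac{\bar y_if(x,y)}{y_jy_i}\le\epsilon .
\]
With \eqref{eq:dom} and \eqref{eq:two}, this gives $2\le n2^n\kappa\epsilon$. Since $\kappa$ does not depend on $\epsilon$, we have a contradiction.
\end{proof}

\section{Consequences for convex relaxations}\label{sec:cons}

\subsection{Positive cross products}
Let $G_m$ consist of a path $j,h,g,o_1,o_2$, with $m$ leaves attached to $o_1$ and $m$ leaves attached to $o_2$. It has $n=2m+5$ nodes.

\begin{corollary}\label{cor:plus}
Let $Q$ be given by \eqref{eq:plus} on $G_m$, with any $\delta>0$. Every formulation satisfying \textup{(i)} or \textup{(ii)} of Theorem~\ref{thm:main} has size at least $2^m/n$.
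\end{corollary}

\begin{proof}
The signs $\sigma$ alternate along edges. With $\sigma_j=1$, they equal $1$ at $g$ and at the leaves of $o_1$, and $-1$ at the leaves of $o_2$. Take these two sets of leaves as $P$ and $N$, with $\Pi=\{j,h,g\}$ and $K=\{o_1,o_2\}$. Then $|\F_P|=|\F_N|=2^m$.
\end{proof}

This matrix is diagonally dominant, and its condition number tends to one as $\delta$ grows. Each of its bivariate terms is the rank-one quadratic convexified in \cite{HGA}.

The direct extension of $2\times2$-convexification is the \emph{optimal $k\times k$ convexification}. It imposes $Y\succeq yy'$ and, for each $I\subseteq[n]$ with $|I|=k$, requires $(x_I,y_I,Y_{II})$ to lie in the closed convex hull of $\{(x,y,Y):(x,y)\in\I_k,\ Y\succeq yy'\}$.

\begin{corollary}
For the matrices of Corollary~\ref{cor:plus}, the optimal $k\times k$ convexification and the Lasserre relaxation of order $k$ for $\I_n$ are exact only if $k=\Omega(n)$.
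\end{corollary}

\begin{proof}
Both are SOS formulations, the first through the disjunction over the $2^k$ supports of each block. Their sizes are $O\big(n2^k\binom nk\big)$ and $O\big(n\binom{2n+k}{k}\big)$. For large $n$, both are below $2^m/n$ when $k/n$ is below a sufficiently small constant.
\end{proof}

\subsection{General trees}
Let $s(G)$ be the number of subtrees of a tree $G$ on $n\ge2$ nodes. The upper bound is a routine disjunctive construction, analogous to the shortest-path approach for tridiagonal matrices \cite{LFGK}.

\begin{proposition}\label{prop:upper}
There is a formulation of size at most $3n\,s(G)$ that is both SOS and piecewise rational and is exact for every $Q\succ0$ with graph $G$.
\end{proposition}

\begin{proof}
For each subtree $C$, introduce a scalar $\lambda_C$, a vector $y^C$ and a matrix $Y^C$, the last two indexed by $C$. Impose
\[
y^C\ge0,\qquad\begin{pmatrix}\lambda_C&(y^C)'\\y^C&Y^C\end{pmatrix}\succeq0,\qquad
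\sum_{C:\,C\cap e\ne\emptyset}\lambda_C\le1\quad(e\in E).
\]
Add the equations $x_v=\sum_{C\ni v}\lambda_C$ and $y_v=\sum_{C\ni v}y_v^C$, and $Y_{uv}=\sum_{C\ni u,v}Y^C_{uv}$ for $u=v$ or $uv\in E$. The size is at most $(2n+1)s(G)+n\le3n\,s(G)$. Lift $(\lambda_C,y^C,Y^C)$ to $(1,y_C,y_Cy_C')$ if $C$ is a component of the support of $x$, and to zero otherwise. This gives a formulation in both classes.

Let $\psi_C=\sum_{v\in C}a_v+\min_{z\ge0}(b_C'z+z'Q_{CC}z)$. The objective value of any feasible point is at least $\sum_C\psi_C\lambda_C$.

Subdivide each edge of $G$, and extend each $C$ by the midpoints of the edges that meet it. The intersection graph of the extended subtrees is chordal \cite{Gav}, and hence perfect. By the Helly property, the members of each clique share a midpoint. The stable set polytope of a perfect graph is described by nonnegativity and clique inequalities \cite{Chv}. Thus $\lambda$ is a convex combination of incidence vectors of stable sets. Each stable set is the family of components of some support, so $\sum_C\psi_C\lambda_C$ is at least the optimal value of (QI).
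\end{proof}

For the lower bound, we find a large fork in any tree other than a star.

\begin{lemma}\label{lem:fork}
If $G$ is not a star, then some diagonally dominant $Q\succ0$ with graph $G$ has a fork with $\min\{|\F_P|,|\F_N|\}\ge s(G)^{1/6}/n$.
\end{lemma}

\begin{proof}
A longest path has at least three edges. Its second and second-to-last nodes are distinct, and each has exactly one neighbor that is not a leaf. Let $g$ be the one with fewer leaf neighbors, say $\ell$ of them, breaking ties arbitrarily. Let $j$ be one of these leaves, let $o$ be the non-leaf neighbor of $g$, and set $\Pi=\{j,g\}$.

Delete $g$ and its leaves to obtain a tree $G'$, and put $s'=s(G')$. The other chosen node and its leaves show that $2^\ell\le s'$. Hence
\[
s(G)\le s'+\ell+2^\ell(1+s')\le4(s')^2 .
\]
Root $G'$ at $o$, and let $s_o$ count its subtrees that contain $o$. A subtree is determined by its top node and its union with the path from that node to $o$. So $s'\le ns_o$.

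The \emph{branch} of a node $v$ consists of $v$ and its descendants. Let $\mu(v)$ be one plus the number of subtrees with top node $v$. Follow a path from $o$ down to a leaf, always moving to a child with the largest $\mu$. Call a node \emph{light} if it is off this path and its parent is on it, and let $W$ be the product of $\mu(v)$ over the light nodes. A subtree containing $o$ is determined by its intersections with the path and with the light branches. Thus $s_o\le nW$, and
\[
W^{1/3}\ge\big(s(G)^{1/2}/(2n^2)\big)^{1/3}\ge s(G)^{1/6}/n .
\]

Suppose that some light node $v$ has $\mu(v)\ge W^{1/3}$. Let $K$ be the path from $o$ to the parent of $v$. Let $P$ be the branch of $v$, and let $N$ be the branch of its sibling on the path. Then $|\F_N|\ge|\F_P|=\mu(v)\geq W^{1/3}$.

Otherwise, let $K$ be the whole path. Add light branches to $P$ until the product of their values $\mu$ is at least $W^{1/3}$, and put the rest in $N$. The product for $P$ is at most $W^{2/3}$, so again both families have at least $W^{1/3}$ members.

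Finally, let $\sigma=-1$ on $N$ and $\sigma=1$ elsewhere, and take
\[
y'Qy=\sum_{uv\in E}(\sigma_uy_u-\sigma_vy_v)^2+\sum_vy_v^2 .\qedhere
\]
\end{proof}

Theorem~\ref{thm:main}, Proposition~\ref{prop:upper} and Lemma~\ref{lem:fork} together give the following.

\begin{theorem}\label{thm:trees}
Let $G$ be a tree on $n$ nodes that is not a star. Each of the following numbers lies between $s(G)^{1/6}/n^2$ and $3n\,s(G)$:
\begin{itemize}
\item[(i)] the maximum, over $Q\succ0$ with graph $G$, of the least size of an SOS formulation exact for $Q$;
\item[(ii)] the least size of a piecewise rational formulation exact for all $Q\succ0$ with graph $G$.
\end{itemize}
\end{theorem}

In particular, these sizes are polynomial on a family of non-star trees if and only if the number of subtrees is polynomial. A non-star tree with $\ell$ leaves has at least $2^\ell$ subtrees, so the sizes are exponential even for complete binary trees.

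\subsection{M-matrices with bounded variables}
We now replace $\I_n$ by the set $\{(x,y):x\in\{0,1\}^n,\ 0\le y\le x\}$ in (QI) and in the definition of a formulation. Lemma~\ref{lem:fact} holds for this set with the same proof. By an M-matrix we mean a positive definite matrix with nonpositive off-diagonal entries.

Let $G$ consist of a path $j,g,o$ and two sets $P$ and $N$ of $m$ leaves each, all attached to $o$. Obtain $\tilde G_m$ by attaching a new leaf $v^*$ to each $v\in N$.

\begin{theorem}\label{thm:box}
For the problem with $0\le y\le x$, every piecewise rational formulation that is exact for all M-matrices with graph $\tilde G_m$ has size at least $2^m/(2m+3)$.
\end{theorem}

\begin{proof}
Let $n=2m+3$. Choose $Q\succ0$ with graph $G$ whose edge entries are positive on the edges meeting $N$ and negative on the others. Then $(\{j,g\},\{o\},P,N)$ is a fork with $|\F_P|=|\F_N|=2^m$.

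Denote the variables on $\tilde G_m$ by $(\tilde x,\tilde y)$. Associate with them the point $(x,y)$ given by $(x_v,y_v)=(\tilde x_v,\tilde y_v)$ for the nodes $v\notin N$ of $G$, and
\[
x_v=1-\tilde x_{v^*},\qquad y_v=1-\tilde y_v\qquad(v\in N).
\]
Let $D$ be positive diagonal and $f\in\V(DQD)$. Let $\Lambda>0$ bound all $|\partial f/\partial y_v|$ on $[0,1]^n$, and define
\[
\tilde f=f(x,y)+\sum_{v\in N}\Big[\Lambda\big(\tilde y_{v^*}y_v+\tilde x_{v^*}-\tilde y_{v^*}\big)+\kappa\big(\tilde y_{v^*}^2-2\tilde y_{v^*}+\tilde x_{v^*}\big)\Big].
\]
For large $\kappa$, the matrix of $\tilde f$ as a quadratic in $\tilde y$ is an M-matrix with graph $\tilde G_m$.

We check that $\tilde f\ge0$ at feasible points. The expression multiplied by $\kappa$ equals $(\tilde y_{v^*}-\tilde x_{v^*})^2$. The one multiplied by $\Lambda$ is at least $\tilde x_{v^*}y_v$. Setting $y_v$ to zero for all $v\in N$ with $\tilde x_{v^*}=1$ produces a point of $\I_n$, so $f(x,y)\ge-\Lambda\sum_{v\in N}\tilde x_{v^*}y_v$. Hence $\tilde f\ge0$.

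Conversely, each $(x,y)\in\I_n$ with $y\le1$ arises from the feasible point with $\tilde x_v=1$, $\tilde y_v=1-y_v$ and $\tilde x_{v^*}=\tilde y_{v^*}=1-x_v$ for $v\in N$. At that point $\tilde f=f$. Let $A_x(u)$ be the value of $L$ at its lifting, for $y=x\circ u$. This map is piecewise rational, and by Lemma~\ref{lem:fact} applied to $\tilde f$ it satisfies the hypothesis of Proposition~\ref{prop:rat}. So $(Q,j)$ has a multiplier system of order at most the size of the formulation. This is all that the proof of Theorem~\ref{thm:main} uses.
\end{proof}

\section{Conclusions}\label{sec:concl}

Sums of bivariate convex quadratics on a tree are easy to minimize over $\I_n$, and each summand has a small ideal formulation. Yet an exact formulation of the sum can require exponential size if it is SOS, or if it is piecewise rational and independent of the objective. Larger blocks, products of constraints and higher moments all remain within these classes. On trees other than stars, they cannot improve on subtree enumeration by more than a polynomial in the worst case.

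Several questions remain. Proposition~\ref{prop:rat} uses the integrality of the exponents $\alpha_k$, and we do not know whether liftings with fractional powers allow compact exact formulations. We also leave open piecewise rational formulations designed for a single $Q$, the case of stars, and variables unrestricted in sign. Finally, the inequalities of \S\ref{sec:ineq} have coefficients of widely different magnitudes, so our bounds are compatible with compact formulations that are accurate to any prescribed precision.

\end{document}
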